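\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}
\newcommand{\vote}{\textnormal{\textsc{Vote}}}
\newcommand{\mean}{\textnormal{\textsc{Mean}}}
\newcommand{\qrmed}{\textnormal{\textsc{QrMed}}}
\newcommand{\lrmean}{\textnormal{\textsc{LrMean}}}
\newcommand{\mehestan}{\textnormal{\textsc{Mehestan}}}

\title{A Simpler Proof of the Robust Sparse Voting Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When voters score only a few alternatives each, on scales of their own, a voting algorithm has to reconcile these scales without giving anyone too much influence. Allouah, Guerraoui, Hoang and Villemaud showed that their algorithm \mehestan{} does both. Their proof goes through seventeen auxiliary statements.

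We give a short, self-contained proof for the same algorithm, built on a classical max-min formula for medians. It also improves both bounds. With parameter $L$, removing a voter of unit voting right moves each score by at most $4L/7$, instead of $L$. If the voters share a nonconstant preference up to positive affine rescaling, and any two of them score a common untied pair, then this preference is recovered once each alternative has $\frac7L\max\{S,4(S-1)\}$ voters, instead of $8S^2/L$. Here $S$ is the ratio of the largest to the smallest nonzero gap in the preference.
\end{abstract}

\section{INTRODUCTION}

Communities often vote on far more items than any member can examine, be they videos, products or conference submissions. Ballots are then \emph{sparse}. Allouah, Guerraoui, Hoang and Villemaud~\cite{AGHV} formalized the two difficulties that this creates, and their main theorem states that one algorithm, \mehestan{}, overcomes both.

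\paragraph{Personal scales.}
Two voters who agree completely may still report different numbers. Normalizing each ballot separately does not settle the matter, because one voter may have seen only good alternatives and the other only bad ones. \mehestan{} therefore lets the voters vote on how each ballot should be scaled and translated. One has to show that these intermediate votes align unanimous ballots exactly.

\paragraph{Indirect influence.}
The intermediate votes also allow a malicious voter to act on everyone else's scores. Removing this voter changes both the weights and the values that enter the later aggregations. The proof in~\cite{AGHV} treats these effects separately, and further varies the center, the radius and the input of a clipping operation one at a time. Altogether, the main theorem rests on thirteen lemmas, two propositions and two theorems \cite[Appendices D--G]{AGHV}.

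\subsection{Contributions}

\begin{itemize}
\item We prove the main theorem of~\cite{AGHV}, for the unmodified algorithm and arbitrary nonnegative voting rights, from two short auxiliary theorems. The idea is to write the regularized median used by \mehestan{} as a maximum of minima. Clipping has this form too, and maxima and minima never amplify a perturbation. All arguments can thus be perturbed at once, with no subdifferential estimates and no case analysis of clipping.

\item The proof gives better bounds. The resilience constant drops from $L$ to $4L/7$. The participation needed to recover a nonconstant preference from unanimous, comparable ballots becomes linear, rather than quadratic, in its gap ratio $S$. An example shows that the linear order cannot be improved for \mehestan{}.

\item The new threshold is always below the threshold $8S^2/L$ stated in~\cite{AGHV}. This also repairs a slip in the original argument, which as written requires $56S^2/L$ (see Section~\ref{sec:guarantees}).
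\end{itemize}

\subsection{Structure of the Paper}

Section~\ref{sec:model} recalls the problem. Section~\ref{sec:primitives} studies the two aggregation primitives. Section~\ref{sec:mehestan} describes \mehestan{} and states the main theorem. Section~\ref{sec:related} discusses earlier work and what we take from it. The complete proofs are in Appendices~\ref{app:qrmed} to~\ref{app:main}; they use no further lemma and no cited result.

\section{ROBUST SPARSE VOTING}
\label{sec:model}

All definitions in this section come from~\cite{AGHV}. We use their general version, with continuous voting rights \cite[Appendix B.2]{AGHV}.

There are $N$ voters and $A$ alternatives. Voter $n\in[N]$ has a voting right $w_n\ge0$ and submits a ballot $\theta_n$, which gives a score $\theta_{na}\in\R$ to each alternative $a$ of a subset $A_n\subseteq[A]$. A voting algorithm maps $\bm w=(w_n)$ and $\bm\theta=(\theta_n)$ to a vector $\vote(\bm w,\bm\theta)\in\R^A$. For two score vectors on the same alternatives, $\theta\sim\theta'$ means that $\theta=s\theta'+\tau$ for some $s>0$ and $\tau\in\R$.

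We write $w(T)\triangleq\sum_{n\in T}w_n$ for the weight of a set of voters, $N_a\triangleq\{n: a\in A_n\}$ for the voters who score $a$, and $A_{nm}\triangleq A_n\cap A_m$. Finally, $C_{nm}$ is the set of pairs $a<b$ in $A_{nm}$ such that $\theta_{na}\ne\theta_{nb}$ and $\theta_{ma}\ne\theta_{mb}$.

\subsection{The Lipschitz Resilience Property}

The first requirement limits each voter's influence in proportion to their voting right.

\begin{definition}[Lipschitz resilience]
\label{def:resilience}
\vote{} is \emph{$L$-Lipschitz resilient} if, for all ballots $\bm\theta$ and all voting rights $\bm w,\bm w'$,
\[
\norm{\vote(\bm w,\bm\theta)-\vote(\bm w',\bm\theta)}{\infty}\le L\norm{\bm w-\bm w'}{1}.
\]
\end{definition}

For \mehestan{}, erasing a ballot amounts to setting its voting right to zero (Section~\ref{sec:description}). Definition~\ref{def:resilience} therefore covers \cite[Definition 1]{AGHV}, where voting rights equal $1$ and a single ballot is erased.

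\subsection{The Sparse Unanimity Property}

The second requirement is that a shared preference be recovered from its rescaled fragments. Given $\theta_*\in\R^A$ and $N_0\ge0$, an input $(\bm w,\bm\theta)$ is called
\begin{equation}
\label{eq:hyp}
\begin{array}{ll}
\theta_*\text{-\emph{unanimous}} & \text{if } \theta_n\sim\theta_{*|A_n} \text{ for every voter } n,\\
\text{\emph{comparable}} & \text{if } C_{nm}\ne\varnothing \text{ for all voters } n\ne m,\\
N_0\text{-\emph{scored}} & \text{if } w(N_a)\ge N_0 \text{ for every alternative } a.
\end{array}
\end{equation}

\begin{definition}[Sparse unanimity]
\vote{} is \emph{sparsely unanimous} if each $\theta_*\in\R^A$ has a threshold $N_0=N_0(\theta_*)$ such that $\vote(\bm w,\bm\theta)\sim\theta_*$ for every input meeting the three conditions~\eqref{eq:hyp}.
\end{definition}

For nonconstant $\theta_*$, thresholds will be expressed through the \emph{gap ratio}
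\[
S\triangleq\frac{\max_{a,b}|\theta_{*a}-\theta_{*b}|}{\min_{a,b:\,\theta_{*a}\ne\theta_{*b}}|\theta_{*a}-\theta_{*b}|}\ \ge 1.
\]

\subsection{Nontriviality}

The last requirement prevents the output from being recovered on a vanishing scale.

\begin{definition}[Nontriviality]
\vote{} is \emph{nontrivial} if, for every nonconstant $\theta_*$ and every input meeting~\eqref{eq:hyp} with $N_0=N_0(\theta_*)$, some two output scores differ by at least $1$.
\end{definition}

The exclusion of constant $\theta_*$ is implicit in~\cite{AGHV}: their threshold is then undefined, and an output equivalent to $\theta_*$ is itself constant.

\section{ROBUST PRIMITIVES IN MAX-MIN FORM}
\label{sec:primitives}

\mehestan{} is assembled from two primitives introduced in~\cite{AGHV}. Each has a parameter $\lambda>0$ and aggregates real values $\bm x=(x_n)_{n\in I}$ with nonnegative weights $\bm w=(w_n)_{n\in I}$, where $I$ is finite. Let $W\triangleq w(I)$ and, when $W>0$, let $\mean(\bm w,\bm x)\triangleq\frac1W\sum_n w_nx_n$.

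We compare two inputs on the same set $I$ that may differ in both values and weights:
\begin{equation}
\label{eq:close}
\norm{\bm x-\bm x'}{\infty}\le\varepsilon
\qquad\text{and}\qquad
\lambda\norm{\bm w-\bm w'}{1}\le\delta .
\end{equation}
Our tool is an elementary fact.
\begin{quote}
$(\ast)$ If each number in a finite list moves by at most $\eta$, then so do the maximum of the list, its minimum, and its mean under fixed weights.
\end{quote}

\subsection{Quadratically Regularized Median}

The first primitive is
\begin{equation}
\label{eq:qrmed}
\qrmed_\lambda(\bm w,\bm x)\triangleq\operatorname*{arg\,min}_{z\in\R}\ \frac{z^2}{2\lambda}+\sum_{n\in I}w_n|z-x_n| .
\end{equation}
Define the \emph{margin} of a coalition $T\subseteq I$ as $b_T\triangleq\lambda\big(w(T)-w(I\setminus T)\big)$. The output reaches a level $z$ exactly when some coalition has margin at least $z$ and all its members report at least $z$. This is the content of~\eqref{eq:maxmin} below, which is the median formula of Li and Osher~\cite{LO} written in the max-min form of Moulin~\cite{Moulin}.

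\begin{theorem}
\label{th:qrmed}
The minimizer in~\eqref{eq:qrmed} exists, is unique, and is given by
\begin{equation}
\label{eq:maxmin}
\qrmed_\lambda(\bm w,\bm x)=\max_{T\subseteq I}\ \min\big(\{b_T\}\cup\{x_n:n\in T\}\big).
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] under~\eqref{eq:close}, $|\qrmed_\lambda(\bm w,\bm x)-\qrmed_\lambda(\bm w',\bm x')|\le\max\{\varepsilon,\delta\}$;
\item[(ii)] $\qrmed_\lambda(\bm w,\bm x)$ lies in every closed interval that contains $0$ and all the $x_n$;
\item[(iii)] if all the $x_n$ equal $c$ and $|c|\le\lambda W$, then $\qrmed_\lambda(\bm w,\bm x)=c$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof (details in Appendix~\ref{app:qrmed})]
The sign of the left derivative of the objective at $z$ compares $z$ with the margin of $\{n:x_n\ge z\}$. This gives~\eqref{eq:maxmin}, from which (i)--(iii) are read off.
\end{proof}

\subsection{Lipschitz-Robustified Mean}

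The second primitive clips the values around a regularized median and then averages them. With center $q\triangleq\qrmed_{\lambda/4}(\bm w,\bm x)$ and radius $r\triangleq\lambda W/4$, it is
\begin{equation}
\label{eq:lrmean}
\lrmean_\lambda(\bm w,\bm x)\triangleq\mean(\bm w,\bm y),
\qquad\text{where}\quad
y_n\triangleq\max\{q-r,\min\{q+r,x_n\}\}.
\end{equation}
When $W=0$, it returns the default value $0$.

\begin{theorem}
\label{th:lrmean}
$\lrmean_\lambda$ has the following properties:
\begin{enumerate}
\item[(i)] under~\eqref{eq:close}, $|\lrmean_\lambda(\bm w,\bm x)-\lrmean_\lambda(\bm w',\bm x')|\le\varepsilon+\delta$;
\item[(ii)] if $W>0$ and a closed interval of length at most $\lambda W/4$ contains $0$ and all the $x_n$, then $\lrmean_\lambda(\bm w,\bm x)=\mean(\bm w,\bm x)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof (details in Appendix~\ref{app:lrmean})]
By Theorem~\ref{th:qrmed} and $(\ast)$, each $y_n$ moves by at most $\varepsilon+\delta/2$. Reweighting the $y_n$ costs at most another $\delta/2$. In (ii), the center lies in the given interval, so nothing is clipped.
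\end{proof}

\section{ANALYSIS OF MEHESTAN}
\label{sec:mehestan}

We recall the algorithm of~\cite{AGHV}, and then turn to its guarantees.

\subsection{Description of the Algorithm}
\label{sec:description}

Fix $L>0$ and set $\lambda\triangleq L/7$. The algorithm $\mehestan_L$ has four steps.

\paragraph{1. Local normalization.}
Each ballot $\theta_n$ is replaced by the equivalent ballot $\tilde\theta_n$ with minimum $0$ and maximum $1$. If $\theta_n$ does not contain two distinct scores, all its scores are replaced by $0$.

\paragraph{2. Scaling.}
Every voter $m$ with $C_{nm}\ne\varnothing$, possibly $m=n$, proposes a scaling factor $s_{nm}$ for voter $n$, and the proposals are aggregated:
\[
s_{nm}\triangleq\frac1{|C_{nm}|}\sum_{(a,b)\in C_{nm}}\frac{|\tilde\theta_{ma}-\tilde\theta_{mb}|}{|\tilde\theta_{na}-\tilde\theta_{nb}|},
\qquad
s_n\triangleq1+\lrmean_\lambda\big(w_m,\ s_{nm}-1\ \big|\ m: C_{nm}\ne\varnothing\big).
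\]

\paragraph{3. Translation.}
Likewise, every voter $m$ with $A_{nm}\ne\varnothing$ proposes a translation:
\[
\tau_{nm}\triangleq\frac1{|A_{nm}|}\sum_{a\in A_{nm}}\big(s_m\tilde\theta_{ma}-s_n\tilde\theta_{na}\big),
\qquad
\tau_n\triangleq\lrmean_\lambda\big(w_m,\ \tau_{nm}\ \big|\ m: A_{nm}\ne\varnothing\big).
\]

\paragraph{4. Aggregation.}
The output $\rho=\mehestan_L(\bm w,\bm\theta)$ is computed from the rescaled ballots:
\[
\hat\theta_{na}\triangleq s_n\tilde\theta_{na}+\tau_n,
\qquad
\rho_a\triangleq\qrmed_\lambda\big(w_n,\ \hat\theta_{na}\ \big|\ n\in N_a\big).
\]

Both primitives ignore entries of weight zero. Hence erasing a ballot and setting its voting right to zero give the other voters the same $s_n$, then the same $\tau_n$, and so lead to the same output.

\subsection{Theoretical Guarantees}
\label{sec:guarantees}

We can now state the main result.

\begin{theorem}
\label{th:main}
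For every $L>0$, $\mehestan_L$ is $(4L/7)$-Lipschitz resilient, sparsely unanimous and nontrivial. For nonconstant $\theta_*$ with gap ratio $S$, one can take
\begin{equation}
\label{eq:threshold}
N_0(\theta_*)=\frac7L\max\{S,\ 4(S-1)\}.
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof (details in Appendix~\ref{app:main})]
Let $\delta=\lambda\norm{\bm w-\bm w'}{1}$. Part (i) of Theorems~\ref{th:qrmed} and~\ref{th:lrmean} shows that $s_n$, $\tau_n$ and $\rho_a$ move by at most $\delta$, $3\delta$ and $4\delta$.

Under~\eqref{eq:hyp}, the normalized ballots read $k_n(u_a-\ell_n)$, where $u$ is $\theta_*$ normalized to $[0,1]$ and $k_n\ge1$. The proposals in steps 2 and 3 spread over at most $S-1$, so they are averaged exactly. Step 2 thus replaces each $k_n$ by the mean $\bar k$, step 3 replaces each $\ell_n$ by the mean $\bar\ell$, and step 4 returns $\bar k(u_a-\bar\ell)$.
\end{proof}

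\paragraph{Comparison with the original statement.}
Theorem 3 of~\cite{AGHV} asserts the same three properties, with resilience constant $L$ and threshold $8S^2/L$. Since $S\le S^2$ and $4(S-1)\le S^2$, the threshold~\eqref{eq:threshold} is at most $7S^2/L$. Theorem~\ref{th:main} therefore implies their statement in full.

The original argument bounds the translation proposals by $S^2$. It then applies the exactness condition of \lrmean{} with parameter $L$ \cite[proof of Lemma 10]{AGHV}, whereas the algorithm uses $L/7$. With the latter value, that argument needs $56S^2/L$. Bounding the proposals by $S-1$ shows that the stated constant $8$ is nevertheless correct.

\paragraph{Trade-off discussion.}
For \mehestan{}, participation of order $S/L$ is necessary in the worst case. Take $\theta_*=(0,1/S,1)$ with $S\ge2$. One voter, with voting right $0<K<7S/L$, reports all three scores. Another, with a large voting right $K'$, reports the first two. This input is $\theta_*$-unanimous, comparable and $K$-scored.

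The analysis of steps 2 and 3 in Appendix~\ref{app:main} only needs the total voting right to be large. It gives $\hat\theta_{na}=\bar k\theta_{*a}$ with $\bar k=(K+K'S)/(K+K')$. Then $\rho_1=0$ and $\rho_2=\bar k/S$ by Theorem~\ref{th:qrmed}(iii), so recovery requires $\rho_3=\bar k$. But~\eqref{eq:maxmin} gives $\rho_3\le\lambda K<S$, while $\bar k\to S$ as $K'\to\infty$. For these preferences, \eqref{eq:threshold} is thus optimal within a factor of $4$.

\section{RELATED WORK}
\label{sec:related}

\paragraph{Lipschitz-resilient aggregation.}
The closest work is~\cite{AGHV}, to which the problem, the primitives, the algorithm and the original theorem are due. From its proof we keep the plan of following the algorithm step by step, the division of a voter's influence on \lrmean{} among center, radius and weights, and the observation that exact means put all ballots on one scale. We depart from it in four ways.
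(i) Formula~\eqref{eq:maxmin} replaces both the strong convexity argument for the weights and the subgradient argument for the values (Theorem 1 and Proposition 2 there).
(ii) Fact $(\ast)$ replaces six lemmas on clipping (Lemmas 1--4, 12 and 13).
(iii) Perturbing weights and values together merges the two analyses of \lrmean{} (Theorem 2 and Proposition 3) and removes the hybrid runs of the algorithm (Lemmas 7 and 8).
(iv) Writing ballots as $k_n(u_a-\ell_n)$ makes steps 2 and 3 the same computation and exposes the linear bound (compare Lemmas 9--11).

Later work adapts \mehestan{} for deployment and treats regularized quantiles~\cite{Solidago}, studies the resilience of Bradley--Terry estimators~\cite{GBT}, and extends regularized medians to metric and Wasserstein spaces through convexity estimates~\cite{BTZ}. We are not aware of another proof of the main theorem of~\cite{AGHV}. Unlike the convexity method, ours is specific to scalar scores.

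\paragraph{Median formulas.}
We claim no novelty for~\eqref{eq:maxmin} itself. Li and Osher~\cite{LO} expressed minimizers such as~\eqref{eq:qrmed} as the median of the data and of additional points computed from the weights, after sorting the data. Max-min formulas over coalitions go back to Moulin's characterization of strategyproof rules~\cite{Moulin}. Jennings, Laraki, Puppe and Varloot~\cite{JLPV} relate the median form, the max-min form and the threshold form that appears in our proof. The max-min form suits our purpose because it involves no sorting: each margin $b_T$ is a fixed linear function of the weights.

\section{CONCLUSION}

Once the regularized median is written as a maximum of minima, the resilience of \mehestan{} reduces to a chain of five inequalities, and its output under the hypotheses of sparse unanimity can be computed directly. This yields the theorem of~\cite{AGHV} with a threshold linear in the gap ratio. Our lower bound concerns \mehestan{} only, and we leave open whether another resilient and nontrivial algorithm can achieve sparse unanimity with a smaller order of participation.

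\appendix

\section{Proof of Theorem~\ref{th:qrmed}: The Max-Min Formula}
\label{app:qrmed}

\begin{proof}
The objective in~\eqref{eq:qrmed} is strictly convex and coercive. It thus has a unique minimizer $z^*$, and $z\le z^*$ exactly when its left derivative at $z$ is nonpositive. With $T(z)\triangleq\{n:x_n\ge z\}$, this derivative equals $(z-b_{T(z)})/\lambda$. Since enlarging a coalition cannot decrease its margin,
\[
z\le z^*
\iff z\le b_{T(z)}
\iff z\le b_T\ \text{ for some } T\subseteq T(z).
\]
The last condition says that $z$ is at most the right-hand side of~\eqref{eq:maxmin}. As $z$ is arbitrary, \eqref{eq:maxmin} follows.

(i) Each $x_n$ moves by at most $\varepsilon$ and each $b_T$ by at most $\delta$. Apply $(\ast)$.

(ii) Let $[\alpha,\beta]$ be the interval. The term $T=I$ is at least $\alpha$, because $b_I\ge0$. Every term is at most $\beta$, because it is bounded by some $x_n$ or equals $b_\varnothing\le0$.

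(iii) The maximum is attained at $T=\varnothing$ or $T=I$, so it equals $\max\{-\lambda W,\min\{\lambda W,c\}\}=c$.
\end{proof}

\section{Proof of Theorem~\ref{th:lrmean}: Stability and Exactness of the Robustified Mean}
\label{app:lrmean}

\begin{proof}
(i) Primes denote the quantities computed from $(\bm w',\bm x')$. We have $|q-q'|\le\varepsilon+\delta/4$ by Theorem~\ref{th:qrmed}(i), and $|r-r'|\le\delta/4$. Applying $(\ast)$ to~\eqref{eq:lrmean} gives
\[
\norm{\bm y-\bm y'}{\infty}\le\varepsilon+\delta/2 .
\]
If one total weight vanishes, say $W'=0$, then $q'=r'=0$ and $\bm y'=0$. The two outputs then differ by at most $\norm{\bm y}{\infty}\le\varepsilon+\delta/2$.

Otherwise, let $c\triangleq\mean(\bm w',\bm y)$. By $(\ast)$, $|c-\mean(\bm w',\bm y')|\le\varepsilon+\delta/2$. Moreover, $\sum_nw'_n(y_n-c)=0$, and $c$ and all the $y_n$ lie in $[q-r,q+r]$. Therefore
\[
|\mean(\bm w,\bm y)-c|
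=\frac1W\Big|\sum_{n}(w_n-w'_n)(y_n-c)\Big|
\le\frac{2r}{W}\norm{\bm w-\bm w'}{1}\le\frac\delta2 .
\]
Adding the two bounds proves (i).

(ii) By Theorem~\ref{th:qrmed}(ii), the interval contains $q$. Its length is at most $r$, so $\bm y=\bm x$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\subsection{Resilience}

\begin{proof}
Fix the ballots, run the algorithm with voting rights $\bm w$ and $\bm w'$, and let $\delta\triangleq\lambda\norm{\bm w-\bm w'}{1}$. The two runs share the normalized scores $\tilde\theta_{na}\in[0,1]$, the proposals $s_{nm}$ and the index sets of all aggregations. Restricting $\bm w-\bm w'$ to an index set does not increase its norm. We thus obtain, in turn,
\begin{align*}
|s_n-s'_n|&\le\delta &&\text{by Theorem~\ref{th:lrmean}(i) with }\varepsilon=0,\\
|\tau_{nm}-\tau'_{nm}|&\le2\delta &&\text{since }\tilde\theta_{na},\tilde\theta_{ma}\in[0,1],\\
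|\tau_n-\tau'_n|&\le3\delta &&\text{by Theorem~\ref{th:lrmean}(i) with }\varepsilon=2\delta,\\
|\hat\theta_{na}-\hat\theta'_{na}|&\le4\delta &&\text{by the first and third lines},\\
|\rho_a-\rho'_a|&\le4\delta &&\text{by Theorem~\ref{th:qrmed}(i) with }\varepsilon=4\delta.
\end{align*}
Since $4\delta=\frac{4L}{7}\norm{\bm w-\bm w'}{1}$, this is the claim.
\end{proof}

\subsection{Sparse Unanimity and Nontriviality}

\begin{proof}
If $\theta_*$ is constant, then $\theta_*$-unanimous ballots are normalized to zero. All translations vanish, so $\rho=0\sim\theta_*$ whatever the threshold.

Now let $\theta_*$ be nonconstant, and assume~\eqref{eq:hyp} with the threshold~\eqref{eq:threshold}. Writing $W\triangleq w([N])$, we have $W\ge w(N_a)\ge N_0>0$, and hence
\begin{equation}
\label{eq:enough}
\lambda W/4\ge S-1
\qquad\text{and}\qquad
\lambda\,w(N_a)\ge S\quad\text{for all }a .
\end{equation}
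Every ballot contains two distinct scores. This follows from comparability if $N\ge2$, and holds if $N=1$ because the only voter scores every alternative. So $C_{nm}\ne\varnothing$ also for $m=n$, and steps 2 and 3 aggregate over all voters, with total weight $W$.

\emph{Step 1.} Let $u\sim\theta_*$ have minimum $0$ and maximum $1$. Distinct values of $u$ are at least $1/S$ apart. Denote by $\ell_n$ and $\ell_n+1/k_n$ the minimum and the maximum of $u$ on $A_n$, so that $1/S\le1/k_n\le1-\ell_n$. By unanimity,
\[
\tilde\theta_{na}=k_n(u_a-\ell_n),
\qquad\text{with}\quad 1\le k_n\le S
\quad\text{and}\quad 0\le\ell_n\le1-1/S .
\]
The means $\bar k\triangleq\mean(\bm w,\bm k)$ and $\bar\ell\triangleq\mean(\bm w,\bm\ell)$ satisfy the same bounds.

\emph{Step 2.} We have $s_{nm}-1=(k_m-k_n)/k_n$. For fixed $n$, these values include $0$ (at $m=n$) and differ from one another by at most $S-1$. By~\eqref{eq:enough} and Theorem~\ref{th:lrmean}(ii), they are averaged exactly. Hence $s_n=\bar k/k_n$, and
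\[
s_n\tilde\theta_{na}=\bar k(u_a-\ell_n).
\]

\emph{Step 3.} It follows that $\tau_{nm}=\bar k(\ell_n-\ell_m)$. For fixed $n$, these values again include $0$ and differ from one another by at most $S(1-1/S)=S-1$. They too are averaged exactly. Hence $\tau_n=\bar k(\ell_n-\bar\ell)$, and
\[
\hat\theta_{na}=\bar k(u_a-\bar\ell).
\]

\emph{Step 4.} This value does not depend on $n$, and its absolute value is at most $S$. By~\eqref{eq:enough} and Theorem~\ref{th:qrmed}(iii),
\[
\rho_a=\bar k(u_a-\bar\ell)\qquad\text{for every }a\in[A].
\]
Thus $\rho\sim\theta_*$, and $\max_a\rho_a-\min_a\rho_a=\bar k\ge1$.
\end{proof}

\end{document}
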